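\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\se}{{\rm se}}
\newcommand{\lse}{{\rm lse}}

\title{How Many Hessians?\\Smoothness, Separability and the Cost of\\Quasi-Self-Concordant Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Newton methods minimize an $M$-quasi-self-concordant function, from distance $r$ and to
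any accuracy, with $\widetilde O((Mr)^{2/3})$ Hessians. We determine how many of these Hessians can
be replaced by gradients. We first show that the Hessian--gap inequality recently proved for the
sum-exp dual of an entropy-regularized linear program holds for every quasi-self-concordant function,
in both directions and between any two points. It follows that logarithmically many Hessians suffice
for global linear convergence. With a budget of $N_2$ Hessians, at least logarithmic in the accuracy,
the number of queries needed for a sum of terms that each depend on $k$ linear forms is
\[
(Mr)^{2/3}+\min\bigl\{k^{1/3}(Mr)^{2/3},\ Mr/\sqrt{N_2}\bigr\}
\]
up to logarithmic factors. A deterministic method attains this bound without seeing the individual
terms. We prove a matching lower bound for deterministic methods for every $k$, and for randomized
methods when no separability is assumed. For both entropy duals, the accelerated Newton rate is
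reached with one Hessian each time the guaranteed gap falls by a constant factor.
\end{abstract}

\section{Introduction}
Consider the entropy-regularized linear program
\begin{equation}\label{eq:primal}
\min_{p\ge0}\Bigl\{\ip cp+\gamma\sum_jp_j\log p_j:\ Ap=b,\ \mathbf1^\top p=1\Bigr\},
\qquad A=(a_1,\dots,a_n)\in\R^{m\times n},
\end{equation}
where $Ap=b$ has a positive solution and already implies $\mathbf1^\top p=1$. It can be solved
through either of the duals
\[
\phi_\lse(\lambda)=\gamma\log\sum_je^{(a_j^\top\lambda-c_j)/\gamma}-\ip b\lambda,\qquad
\phi_\se(\lambda)=\gamma\sum_je^{(a_j^\top\lambda-c_j)/\gamma}-\ip b\lambda .
\]
\citet{source} compare two ways of minimizing them. Newton steps converge linearly, but each requires
a new $m\times m$ Hessian and its factorization. Coordinate steps exploit separability and are cheap,
but their guarantee is polynomial in $1/\eps$. We ask how much second-order work linear convergence
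really requires, and how separability changes the answer.

\paragraph{One class, two kinds of query.}
Write $H(x)=\nabla^2f(x)$ and $\|u\|_x^2=u^\top H(x)u$, and let $\|\cdot\|$ be the Euclidean norm. A
convex $C^3$ function $f:\R^m\to\R$ is \emph{$M$-quasi-self-concordant} ($M$-QSC) if
\begin{equation}\label{eq:qsc}
|\nabla^3f(x)[u,u,v]|\le M\|u\|_x^2\,\|v\|\qquad\text{for all }x,u,v .
\end{equation}
The class goes back to \citet{bach}. It contains logistic regression, matrix scaling, and both duals
above, with $M\le2\rho/\gamma$ for $\rho=\max_j\|a_j\|$. Regularized Newton methods converge linearly
on it without strong convexity \citep{ksj,doikov}. From distance $r$, their accelerated versions take
$\widetilde O((Mr)^{2/3})$ steps \citep{ball,doikov}. These analyses rest on the stability estimate
\citep[Lemma~2.5]{doikov}
\begin{equation}\label{eq:stable}
H(x)\preceq e^{M\|x-y\|}H(y),
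\end{equation}
which says nothing useful beyond distance $1/M$, so every step takes a new Hessian. We count
separately \emph{gradient queries}, which return $f(x)$ and $\nabla f(x)$, and \emph{Hessian queries},
which also return $H(x)$.

\paragraph{What is known about reusing a Hessian.}
For functions with a Lipschitz Hessian, reuse was analysed by \citet{lazy} and \citet{chen}.
\citet{zhang} give nearly matching upper and lower bounds in the convex case, and \citet{adil} study
the nonconvex case. In those results both query counts are polynomial in $1/\eps$. \citet{semenov}
keep the linear rate on QSC functions with an approximate Hessian, under an assumed bound on its
error. Inverse maintenance \citep{leesidford} avoids refactorizing inside interior-point methods,
whose iteration counts depend on the dimension. For matrix games, which correspond to
$\eps\approx\gamma$, \citet{kosa,kosb} reach the exponent $2/3$ with products by $A$ alone. We know of
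no earlier dimension-free method for the QSC class with polylogarithmic dependence on $1/\eps$ and
polynomially fewer than $(Mr)^{2/3}$ Hessians, and of no lower bound for this class that separates the
two counts.

\paragraph{How many Hessians?}
Logarithmically many are enough, and the price in gradients depends on separability. Call $f$
\emph{rank-$k$ separable} if it is a sum of QSC terms, each a function of at most $k$ linear forms.
This is partial separability in the sense of \citet{griewank}; $k=\infty$ means no assumption. If
$N_2$ Hessians are allowed, with $N_2$ at least logarithmic in the accuracy, the optimal total number
of queries is
\begin{equation}\label{eq:law}
\widetilde\Theta\Bigl((Mr)^{2/3}+\min\bigl\{k^{1/3}(Mr)^{2/3},\ Mr/\sqrt{N_2}\bigr\}\Bigr).
\end{equation}
Under smoothness alone there is a strict trade. The rate $(Mr)^{2/3}$ needs essentially all of its
Hessians, while the rate $Mr$ of the basic Newton method needs almost none. Separability with bounded
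$k$ removes the trade. The minimum in \eqref{eq:law} also shows that the two resources do not
compound: for deterministic methods, using both is no better than using the more valuable one.

\begin{table}[t]
\centering\small
\caption{Queries to reach gap $\eps$. Constants are omitted, and so are logarithms in the last column.
The parameter $h$ is free in $[1,(Mr)^{2/3}]$.}
\begin{tabular}{@{}llll@{}}
\toprule
& class & Hessians & all queries\\
\midrule
\citet{ball,doikov} & QSC & $\widetilde O((Mr)^{2/3})$ & $(Mr)^{2/3}$\\
Theorem~\ref{thm:refresh} & QSC & $h\log\frac1\eps$ & $Mr/\sqrt h$\\
Theorem~\ref{thm:secant} & rank $k$ & $\log\frac1\eps$ & $k^{1/3}(Mr)^{2/3}$\\
\addlinespace[2pt]
Lower bound, randomized & QSC & $N_2$ & $Mr/\sqrt{N_2+1}$\\
Lower bound, deterministic & rank $k$ & $N_2$ & $\min\{k^{1/3}(Mr)^{2/3},\,Mr/\sqrt{N_2+1}\}$\\
\bottomrule
\end{tabular}
\end{table}

The starting point is Theorem~3.1 of \citet{source}, which bounds the Hessian of $\phi_\se$ by its
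value at a solution plus a multiple of the gap. Their proof treats the exponentials one at a time. We
show that \eqref{eq:qsc} alone gives a stronger statement:
\begin{equation}\label{eq:intro}
H(x)\preceq e\,H(y)+100M^2J(x,y)\,I,\qquad
J(x,y):=\frac{f(x)+f(y)}2-f\Bigl(\frac{x+y}2\Bigr).
\end{equation}
The distance between $x$ and $y$ does not appear. If a Hessian stored at $y$ is a poor model at $x$,
then $f$ dips substantially at their midpoint. A method that tries midpoints therefore makes progress
whenever its model fails, and this limits the number of failures.

\paragraph{Contributions.}
First, we prove \eqref{eq:intro} and a version for separable functions that bounds the trace of the
error (Section~\ref{sec:curv}). Second, we give one deterministic method with two rules for repairing
a failed model, which attain the two branches of \eqref{eq:law} (Section~\ref{sec:alg}). Third, we
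prove the matching lower bounds, which remain valid if Hessian--vector products are counted as
gradient queries (Section~\ref{sec:lower}). For \eqref{eq:primal}, the cost of dense linear algebra
is added to the iteration cost instead of being multiplied by the iteration count
(Corollary~\ref{cor:elp}).

\section{Curvature of quasi-self-concordant functions}\label{sec:curv}
Throughout, $M>0$, the function $f$ has a minimizer $x^\star$, and we write $F=f-f(x^\star)$ and
$H^\star=H(x^\star)$. The midpoint gap $J$ of \eqref{eq:intro} is symmetric and nonnegative, and
$J(x,x^\star)\le F(x)/2$.

\subsection{The two-point inequality}
\begin{theorem}[Hessian--gap inequality for all QSC functions]\label{thm:hg}
If $f$ is $M$-QSC, then for all $x,y$ and $\zeta\in(0,1]$,
\begin{equation}\label{eq:hg}
H(x)\preceq e^\zeta H(y)+\frac{100M^2}{\zeta}J(x,y)\,I .
\end{equation}
In particular, $H(x)\preceq eH^\star+50M^2F(x)I$ and $H^\star\preceq eH(x)+50M^2F(x)I$.
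\end{theorem}

The third derivative is symmetric, so the Euclidean norm in \eqref{eq:qsc} can be placed on any of
its three arguments. This gives $|\nabla^3f(x)[u,u,v]|\le M\|u\|\,\|u\|_x\|v\|_x$, which says that
$\|u\|_x$ changes at a rate set by the \emph{local} length of the displacement. On the middle half of
the segment $[x,y]$ that length is $O(\sqrt J)$. A second-difference argument carries the estimate to
the endpoints (Appendix~\ref{app:curv}). The shape of \eqref{eq:hg} resembles an inequality of
\citet{nesterov} for convex functions with Lipschitz third derivative, where the error is a multiple
of $\|x-y\|^2$.

One consequence is immediate. The gap-dependent smoothness conditions assumed by \citet{lobanov} and
\citet{source} hold for every QSC function, with the baseline given by $H^\star$.

\subsection{Separability as a trace budget}
Precisely, $f$ is \emph{rank-$k$ separable with parameter $M$} if $f(x)=\sum_jg_j(A_j^\top x)$, where
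the sum is finite, each $g_j$ is $1$-QSC, and each $A_j$ has at most $k$ columns and
$\|A_j\|_2\le M$. Affine functions and convex quadratics are rank-one separable for every $M$. The
method uses only the following consequence. We say that an $M$-QSC function has \emph{budget} $k\ge1$
if for all $x,y$ and $\zeta\in(0,1]$ there is $E\succeq0$ with
\begin{equation}\label{eq:budget}
H(x)\preceq e^\zeta H(y)+E,\qquad \tr E\le\frac{100kM^2}{\zeta}J(x,y).
\end{equation}

\begin{proposition}[Trace budget]\label{prop:budget}
A rank-$k$ separable function has budget $k$. In particular, $\phi_\se$ has budget $1$ with
$M=\rho/\gamma$. The dual $\phi_\lse$ has budget $1$ with $M=2\rho/\gamma$.
\end{proposition}

This extends the shared growth budget that \citet[Appendix~B]{source} found for the diagonal of
$\nabla^2\phi_\se$. Theorem~\ref{thm:hg} allows a given decrease of $f$ to change the curvature in all
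directions at once. Under \eqref{eq:budget} the same decrease pays for about $k$ directions.

\section{Acceleration with a stale Hessian}\label{sec:alg}
The inputs are $M$, a point $x_0$, bounds $r\ge\|x_0-x^\star\|$ and $\bar\Delta\ge F(x_0)$, a target
$0<\eps<\bar\Delta$, and an integer $T\ge(Mr)^{2/3}$. We start from $u=v=x_0$ and
$S=r^2/(2\bar\Delta)$. We repeat Algorithm~\ref{alg:phase}, passing on $(u,v,S)$, until
$S\ge r^2/\eps$, and then return $u$. The bounds are stated in terms of
\[
P=\Bigl\lceil\log_4\frac{2\bar\Delta}\eps\Bigr\rceil,\qquad
\Lambda=\log\Bigl(2+T+\frac{\bar\Delta+Lr^2}\eps\Bigr),\qquad L=\|H(x_0)\|_2 .
\]
There are at most $P$ phases. No global bound on the Hessian is assumed.

\begin{algorithm}[t]
\caption{One phase}\label{alg:phase}
\small
\begin{algorithmic}[1]
\Require $u_0$, $v_0$, $S_0$.
\State $\mu\gets T^2/(4S_0)$; query $H(u_0)$
\State $B_\sigma\gets H(u_0)+\sigma I$ for $\sigma\in\Sigma:=\{\mu,2\mu,4\mu,\dots\}$ \Comment{each formed when first used}
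\For{$t=0,1,\dots$ as long as $S_t<4S_0$}
\State choose $a_t>0$ with $\mu a_t^2=S_t+a_t$; \ $y_t\gets(S_tu_t+a_tv_t)/(S_t+a_t)$
\State $(z_t,\sigma_t)\gets\textsc{Prox}(y_t)$
\State $S_{t+1}\gets S_t+(\mu/\sigma_t)a_t$; \ $v_{t+1}\gets v_t-(\mu/\sigma_t)a_t\nabla f(z_t)$
\State $u_{t+1}\gets$ a point of least value among $u_t$, $z_t$, $\frac12(z_t+u_t)$, $\frac12(u_t+u_{\pi(t)})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Prox}(y)$, with $\varphi_\sigma=f+\frac\sigma2\|\cdot-y\|^2$, $\delta=1/(8M)$ and $\kappa=e^5$}\label{alg:prox}
\small
\begin{algorithmic}[1]
\State $x\gets y$; \ $\sigma\gets$ the least element of $\Sigma$ with $\sigma\delta\ge\|\nabla f(y)\|$
\Loop
\While{$g:=\nabla\varphi_\sigma(x)$ has $\|g\|>\frac\sigma2\|x-y\|$}
\State $s\gets-\min\{1/\kappa,\ 3\delta/\|B_\sigma^{-1}g\|\}\,B_\sigma^{-1}g$; \ $w\gets\nabla\varphi_\sigma(x+s)-g$
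\State \textbf{if} both tests \eqref{eq:tests} hold \textbf{then} $x\gets x+s$ \textbf{else} repair the model
\EndWhile
\State \textbf{if} $\sigma=\mu$ or $\|x-y\|\ge\delta/3$ \textbf{then return} $(x,\sigma)$ \textbf{else} $\sigma\gets\sigma/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

Lines 4--6 of Algorithm~\ref{alg:phase} are the accelerated proximal scheme of \citet{ms}, with the
momentum damping of \citet{damping}. Line~7 adds the midpoints suggested by \eqref{eq:intro}. The
reference index $\pi(t)\le t$ is specified below, with $\pi(0)=0$. Algorithm~\ref{alg:prox} solves the
proximal problem by gradient steps preconditioned with a model $B_\sigma$ of $H+\sigma I$. It checks
the model only on the step $s$ just tried and the resulting gradient change $w$:
\begin{equation}\label{eq:tests}
\text{(a)}\quad\ip s{B_\sigma s}\le\kappa\ip sw,\qquad\qquad
\text{(b)}\quad\ip w{B_\sigma^{-1}w}\le\kappa\ip sw .
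\end{equation}

\subsection{Repair by a new Hessian}
The \emph{refresh rule} is as follows. If a test fails in step $t$, query $H(y_t)$ and use
$B_\sigma=H(y_t)+\sigma I$ for the rest of that step. After the step, query $H(u_{t+1})$, reset all
models to $H(u_{t+1})+\sigma I$, and put $\pi(t+1)=t+1$. If no test fails, put $\pi(t+1)=\pi(t)$.

\begin{theorem}[Smoothness alone]\label{thm:refresh}
Let $f$ be $M$-QSC, let $h\ge1$, and put $T=\lceil\max\{(Mr)^{2/3},Mr/\sqrt h\}\rceil$. With the
refresh rule the method returns a point with $F\le\eps$ after $O(hP)$ Hessian queries and
$O(TP\Lambda^2)$ gradient queries.
\end{theorem}

By Theorem~\ref{thm:hg}, a failure forces a midpoint gap of order $\mu/M^2$. The potential of the
accelerated scheme can pay for only $O((Mr/T)^2)$ such gaps in a phase
(Appendices~\ref{app:phase} and~\ref{app:repair}).

\subsection{Repair by a rank-one update}
The \emph{secant rule} takes no Hessian inside a phase. It sets
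\begin{equation}\label{eq:update}
B_\sigma^{-1}\gets B_\sigma^{-1}+\frac{ss^\top}{\ip s{B_\sigma s}}\quad\text{if (a) fails},\qquad
B_\sigma\gets B_\sigma+\frac{ww^\top}{\ip w{B_\sigma^{-1}w}}\quad\text{if only (b) fails}.
\end{equation}
The models are kept from one step to the next. For $t\ge1$, the index $\pi(t)$ is $t$ with its lowest
nonzero binary digit erased.

\begin{theorem}[Smoothness and separability]\label{thm:secant}
Let $f$ have budget $k$ and put $T=\lceil k^{1/3}(Mr)^{2/3}\rceil$. With the secant rule the method
returns a point with $F\le\eps$ after at most $P$ Hessian queries and $O(TP\Lambda^3)$ gradient
queries. The same holds if each initial model is only within a factor $e$ of $H(u_0)+\sigma I$.
\end{theorem}

The proof constructs a sequence of accurate models whose log-eigenvalues move little in total. It
then shows that \eqref{eq:update} tracks any such sequence, using the squared Riemannian distance
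between positive definite matrices as a potential.

Several ingredients have precedents. The updates are space dilations \citep{shor}. Correcting a model
only after it fails is an idea of \citet{jjm} and \citet{kosa}, and the latter also amortize
corrections over a moving sequence of subproblems by means of several reference points. Our potential
takes the place of the trace--determinant function of \citet{byrd}, because it changes little when
the target moves. Its decrease is an instance of descent along a Busemann function
\citep[cf.][]{horo}.

\paragraph{Arithmetic cost for the entropy duals.}
A gradient of either dual costs $O(\nnz(A)+m)$ operations. Assembling and inverting a Hessian costs
$O(K_{\rm dense})$, where $K_{\rm dense}=\sum_j\|a_j\|_0^2+m^3$. Accelerated Newton methods pay this at
each of their $\widetilde O((\rho r/\gamma)^{2/3})$ steps.

\begin{corollary}[Entropy-regularized linear programs]\label{cor:elp}
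Let $r$ bound the distance from the start to a minimizer of $\phi_\lse$, and let $\eta\in(0,1)$. A
deterministic method finds a probability vector within $\ell_1$ distance $\eta$ of the solution of
\eqref{eq:primal} with $O(\log(2+\rho r/(\gamma\eta)))$ Hessians and
\[
\widetilde O\Bigl(K_{\rm dense}+(\rho r/\gamma)^{2/3}\bigl(\nnz(A)+m^2\bigr)\Bigr)
\]
operations, where $\widetilde O$ hides powers of $\log(2+m+\rho r/(\gamma\eta))$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}
Here we strengthen the gradient query: on input $(x,\xi)$ it returns $f(x)$, $\nabla f(x)$ and
$H(x)\xi$. A method may query any points, may compute without limit, and must work in every
dimension. It is given $M,r,\bar\Delta,\eps$ and $x_0=0$, and it \emph{fails} if its output has
$F>\eps$.

\begin{theorem}[Both branches are optimal]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $Mr\ge C$ and
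$\mathcal R=cMr/\log(Mr)$. Consider a method that makes at most $N$ queries, of which at most
$N_2\le N$ are Hessian queries.
\begin{enumerate}
\item[(i)] If the method is deterministic, $k\ge1$ is an integer, and
$N+1\le\min\{k^{1/3}\mathcal R^{2/3},\ \mathcal R/\sqrt{N_2+1}\}$, then it fails on some rank-$k$
separable function with parameter $M$.
\item[(ii)] If the method is randomized and $N+1\le\mathcal R/\sqrt{N_2+1}$, then it fails with
probability at least $9/10$ on some $M$-QSC function.
\end{enumerate}
In both cases $\|x^\star\|\le r$ and $(\bar\Delta+Lr^2)/\eps=O((Mr)^3)$.
\end{theorem}

On these instances $P$ and $\Lambda$ are $O(\log Mr)$ whenever $T\le Mr$. Since $N_2\le N$, the
theorem also forces $N+1>\mathcal R^{2/3}$ for any Hessian budget. Together with
Theorems~\ref{thm:refresh} and~\ref{thm:secant} this proves \eqref{eq:law}. For example, if a Hessian
costs as much as $\tau$ gradients, with $1\le\tau\le Mr$, the optimal deterministic cost is
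$\widetilde\Theta(\min\{k,\tau\}^{1/3}(Mr)^{2/3})$. Taking a Hessian at every step costs
$\tau(Mr)^{2/3}$.

The hard function is a chain of differences cut into blocks. Each block is penalized through the
Euclidean norm of its differences, by a profile that vanishes near zero and then rises steeply. A
block that has not been reached is invisible. In a block that has been reached, a gradient uncovers
one link and a Hessian uncovers all of them. Part (i) uses a resisting oracle \citep{ny}. Part (ii)
uses a random embedding, as in \citet{ws}, and also makes every link a random rotation, so that a
random probe cannot skip to the end of a block (Appendix~\ref{app:lower}).

\section{Discussion and limitations}
Smoothness limits how much the Hessian can change for a given decrease of the objective, and
separability limits the number of directions in which it can change. In this accounting the two
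entropy duals are equally good, since both have budget one. Three qualifications apply.

\emph{Scope of the lower bounds.} They are proved in high dimension; in small dimension,
cutting-plane methods need only $\widetilde O(m)$ gradients. For a prescribed finite $k$ we do not
exclude a faster randomized method. The bounds concern oracle access, and do not constrain a method
that reads the entries of $A$.

\emph{Logarithms.} The two sides of \eqref{eq:law} agree up to powers of $\Lambda$. We do not show
that the factor $P$ in the Hessian count is necessary.

\emph{Implementation.} The method is given $M$, $r$ and $\bar\Delta$ and uses exact arithmetic. Its
constants were chosen to keep the proofs short, and we make no claim about its practical speed.

\appendix

\section{Proofs of the curvature bounds}\label{app:curv}
\paragraph{Proof of Theorem~\ref{thm:hg}.}
Rescale the variable so that $M=1$, and fix a unit vector $u$. At any point $z$, \eqref{eq:qsc} says
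that the symmetric form $\nabla^3f(z)[u,\cdot,\cdot]$ lies between $-H(z)$ and $H(z)$. Hence
\begin{equation}\label{eq:polar}
|\nabla^3f(z)[u,u,v]|\le\|u\|_z\|v\|_z\qquad\text{for all }v .
\end{equation}
Put $v=x-y$, $x(s)=y+sv$, $\omega(s)=\|v\|_{x(s)}$ and $G(s)=\min\{s,1-s\}$. Taylor's formula at the
midpoint gives $\int_0^1G\omega^2=2J$, where $J=J(x,y)$. With $\tau=\zeta/4$ define
\[
\Psi(s)=\frac{f(x(s)+\tau u)+f(x(s)-\tau u)-2f(x(s))}{\tau^2}
=\int_{-1}^1(1-|t|)\,\|u\|^2_{x(s)+t\tau u}\,dt .
\]
By \eqref{eq:stable}, $\Psi(s)$ is within a factor $e^\tau$ of $\|u\|_{x(s)}^2$. Also, $\Psi$ is either
positive everywhere or identically zero, and in the latter case there is nothing to prove.

Differentiate the second expression once, using \eqref{eq:polar}, \eqref{eq:stable} and
Cauchy--Schwarz. Differentiate the first expression twice, using \eqref{eq:stable}. This gives
\[
|\Psi'|\le e^{\tau/2}\sqrt\Psi\,\omega,\qquad
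|\Psi''|\le\frac{2(e^\tau-1)}{\tau^2}\,\omega^2\le\frac{10}\zeta\,\omega^2 .
\]
Let $\Psi_1=\Psi(\frac14)$ and $\Psi_3=\Psi(\frac34)$. Since $\int_{1/4}^{3/4}1/G=2\log2$,
\[
|\sqrt{\Psi_3}-\sqrt{\Psi_1}|\le\frac{e^{1/8}}2\int_{1/4}^{3/4}\omega
\le\frac{e^{1/8}}2\sqrt{2J\cdot2\log2}\le\sqrt J .
\]
Therefore $\Psi_3\le(1+\zeta/5)\Psi_1+6J/\zeta$.

Next, $\Psi(1)-\frac32\Psi_3+\frac12\Psi_1=\int_0^1K\Psi''$. The kernel $K$ equals $0$ on
$[0,\frac14]$, $\frac12(s-\frac14)$ on $[\frac14,\frac34]$, and $1-s$ on $[\frac34,1]$. As
$0\le K\le G$, the integral is at most $20J/\zeta$ in absolute value. The same holds for the reflected
identity at $s=0$. Thus
\begin{align*}
\Psi(1)&\le\tfrac32\Psi_3-\tfrac12\Psi_1+20J/\zeta\le(1+0.3\zeta)\Psi_1+29J/\zeta,\\
\Psi(0)&\ge\tfrac32\Psi_1-\tfrac12\Psi_3-20J/\zeta\ge(1-0.1\zeta)\Psi_1-23J/\zeta .
\end{align*}
The ratio $(1+0.3\zeta)/(1-0.1\zeta)$ is at most $\min\{e^{\zeta/2},13/9\}$, so
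$\Psi(1)\le e^{\zeta/2}\Psi(0)+63J/\zeta$. Hence
$\|u\|_x^2\le e^\zeta\|u\|_y^2+63e^{1/4}J/\zeta$, which proves \eqref{eq:hg}. For the last claims take
$\zeta=1$ and use $J(x,x^\star)=J(x^\star,x)\le F(x)/2$. \qed

\paragraph{Proof of Proposition~\ref{prop:budget}.}
Summing \eqref{eq:qsc} over the terms shows that $f$ is $M$-QSC. Let $J_j$ be the midpoint gap of the
$j$th term, so that $\sum_jJ_j=J$. Theorem~\ref{thm:hg} applied to each $g_j$ gives
\eqref{eq:budget} with $E=(100/\zeta)\sum_jJ_jA_jA_j^\top$, because $\tr A_jA_j^\top\le kM^2$. For
$\phi_\se$ take $A_j=a_j/\gamma$.

The dual $\phi_\lse$ is $(2\rho/\gamma)$-QSC, and its Hessian is $\gamma^{-1}$ times the covariance of
the columns under the softmax weights \citep[Section~5]{source}. Let $p,p'$ be the weights at $x,y$.
Put $\bar a_j=a_j-Ap'$ and $q_j=(\sqrt{p_j}-\sqrt{p'_j})^2$. Then
$J=-\gamma\log\sum_j\sqrt{p_jp_j'}\ge\frac\gamma2\sum_jq_j$. Since
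$p_j\le(1+\zeta)p_j'+2q_j/\zeta$,
\[
H(x)\preceq\frac1\gamma\sum_jp_j\bar a_j\bar a_j^\top
\preceq e^\zeta H(y)+\frac2{\zeta\gamma}\sum_jq_j\bar a_j\bar a_j^\top .
\]
As $\|\bar a_j\|\le2\rho$, the last term has trace at most $4M^2J/\zeta$. \qed

\section{The inner solve and the accelerated phase}\label{app:phase}
Write $X\approx_\eta Y$ for $e^{-\eta}Y\preceq X\preceq e^\eta Y$. In a call $\textsc{Prox}(y)$, a
\emph{level} is the part of the run with a fixed $\sigma$. Let $x_\sigma$ minimize $\varphi_\sigma$
and put $d_\sigma=\|x_\sigma-y\|$. As usual for proximal points, $d_\sigma$ is nonincreasing in
$\sigma$. If $\nabla f(y)=0$ the call returns at once, so assume $d_\sigma>0$.

\begin{lemma}[Inner solve]\label{lem:inner}
For any positive definite models, the following hold at every level.
\begin{enumerate}
\item[(i)] $d_\sigma\le\delta$, and the level starts with $\|x-x_\sigma\|\le3d_\sigma$.
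\item[(ii)] All iterates are within $2\delta$ of $y$, and all trial points $x+s$ are within $5\delta$.
\item[(iii)] An accepted step multiplies $\ip g{B_\sigma^{-1}g}$ by at most $1-\kappa^{-2}$.
\item[(iv)] The level ends at the latest when $\|g\|\le\sigma d_\sigma/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\|x-x_\sigma\|\le\|\nabla\varphi_\sigma(x)\|/\sigma$ throughout. The first level starts at
$x=y$ with $\|g\|\le\sigma\delta$, which gives (i). A later level starts at a point with
$\|x-y\|<\delta/3$ and $\|\nabla\varphi_{2\sigma}(x)\|\le\sigma\|x-y\|$. So
$\|g\|\le2\sigma\|x-y\|\le\sigma\delta$ and $d_\sigma\le3\|x-y\|\le\delta$. Also
$\|x-x_{2\sigma}\|\le\frac12\|x-y\|$, whence $\|x-y\|\le2d_{2\sigma}\le2d_\sigma$. This proves (i).

Because $\|g\|\le\sigma\delta$ at the start of the level, strong convexity places the starting
sublevel set of $\varphi_\sigma$ within $\delta$ of $x_\sigma$. Write $B=B_\sigma$ and
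$s=-\beta B^{-1}g$ with $\beta\le1/\kappa$. Test (b) and Cauchy--Schwarz give
$\ip sw\le\kappa\ip s{Bs}$. An accepted step therefore has
$\ip{g+w}s=\ip sw-\ip s{Bs}/\beta\le0$, and by convexity it does not increase $\varphi_\sigma$. This
proves (ii).

It also shows that an accepted step has length at most $2\delta$, so $\beta=1/\kappa$. By (b) and
then (a),
\[
\ip{g+w}{B^{-1}(g+w)}\le\ip g{B^{-1}g}-\kappa\ip sw\le\ip g{B^{-1}g}-\ip s{Bs}
=(1-\kappa^{-2})\ip g{B^{-1}g}.
\]
Finally, $\|g\|\le\sigma d_\sigma/3$ implies $\|x-y\|\ge2d_\sigma/3$, which gives (iv).
\end{proof}

For a trial step let $W=\int_0^1\nabla^2\varphi_\sigma(x+\theta s)\,d\theta$ be its \emph{secant
matrix}. Then $w=Ws$ and $\ip sw=\ip s{Ws}=\ip w{W^{-1}w}$, so both tests hold if
$B_\sigma\approx_5W$. By (ii) and \eqref{eq:stable}, $W\approx_1H(y)+\sigma I$. The refresh rule
therefore makes at most one repair in a call. The secant rule makes finitely many, by
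Lemma~\ref{lem:track}(i) below with $C=H(y)+\sigma I$.

By (iii) and (iv), every call thus returns some $(z_t,\sigma_t)$. Since $7\delta<1/M$, each secant
matrix of that call, at any of its levels $\sigma\ge\sigma_t$, satisfies
\begin{equation}\label{eq:secant}
W\approx_1H(z_t)+\sigma I .
\end{equation}

\begin{lemma}[One phase]\label{lem:phase}
Put $Q=4(Mr/T)^2$, $\alpha_t=M^2J(z_t,u_t)/\sigma_t$ and $\beta_t=M^2J(u_t,u_{\pi(t)})/\mu$. The
potential $\Phi_t=S_tF(u_t)+\frac12\|v_t-x^\star\|^2$ never exceeds $r^2$. A phase has $O(T)$ steps,
and within it
\begin{equation}\label{eq:sums}
\sum_t\alpha_t\le Q,\qquad
\beta_t\le\frac{M^2}\mu\bigl(f(u_{\pi(t)})-f(u_{t+1})\bigr),\qquad
\frac{M^2}\mu F(u_0)\le Q .
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $t$ and put $g=\nabla f(z)$, $\widehat S=S+a$ and $\theta=\mu/\sigma\le1$. By
convexity,
\[
\widehat SF(z)-SF(u)\le\widehat S\ip g{z-y}+a\ip g{v-x^\star}.
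\]
The exit condition $\|g+\sigma(z-y)\|\le\frac\sigma2\|z-y\|$ is equivalent to
$\ip g{z-y}+\|g\|^2/(2\sigma)\le-\frac38\sigma\|z-y\|^2$. Multiply the display by $\theta$, expand
$\|v_+-x^\star\|^2$, and use $\theta a^2=\widehat S/\sigma$. The result is
\[
(1-\theta)SF(u)+\theta\widehat SF(z)+\tfrac12\|v_+-x^\star\|^2\le\Phi-\tfrac38\mu\widehat S\|z-y\|^2 .
\]
Now $(1-\theta)S+\theta\widehat S=S_+$ and $f(u_+)\le\min\{f(u),f(z)\}$. Hence
\[
\Phi_+\le\Phi-\mu\widehat S\Bigl(\tfrac38\|z-y\|^2+\frac{f(z)-f(u_+)}\sigma\Bigr).
\]
The initial potential is at most $r^2$, so all later ones are. As
$\mu\widehat S\ge\mu S_0=T^2/4$, we obtain $M^2F(u_0)/\mu\le Q$ and
\begin{equation}\label{eq:gain}
\sum_t\Bigl(\tfrac38M^2\|z_t-y_t\|^2+\frac{M^2}{\sigma_t}\bigl(f(z_t)-f(u_{t+1})\bigr)\Bigr)\le Q .
\end{equation}

A step with $\sigma_t>\mu$ has $M\|z_t-y_t\|\ge1/24$. There are thus $O(Q)$ such steps, and
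$Q\le4T$. A step with $\sigma_t=\mu$ increases $\sqrt{S_t}$ by at least
$1/(2\sqrt\mu)=\sqrt{S_0}/T$, so there are at most $T$ of those.

By line~7 of Algorithm~\ref{alg:phase},
$2J(z_t,u_t)\le(f(z_t)-f(u_{t+1}))+(f(u_t)-f(u_{t+1}))$. Summing, with \eqref{eq:gain} for the first
term and telescoping for the second, gives $\sum_t\alpha_t\le Q$. The bound on $\beta_t$ follows from
the same line and $f(u_t)\le f(u_{\pi(t)})$.
\end{proof}

Each phase multiplies $S$ by at least $4$. The method therefore stops after at most $P$ phases, with
$F(u)\le r^2/S\le\eps$. It remains to count queries.

\begin{lemma}[Cost of a call]\label{lem:cost}
There is $\Gamma$ with $\log\Gamma=O(\Lambda)$ such that $H(x)+\sigma I\preceq\Gamma\sigma I$ in two
cases: if $x=u_t$ and $\sigma\in\Sigma$, and if $\|x-y_t\|\le5\delta$ and step $t$ visits level
$\sigma$. If all models used satisfy $B_\sigma\approx_{O(\Lambda)}\sigma I$, then a call makes
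$O(\Lambda^2+R)$ gradient queries, where $R$ is its number of repairs.
\end{lemma}
\begin{proof}
Every phase has $\sigma\ge\mu\ge\eps/(4r^2)$, and $Mr\le T^{3/2}$. Theorem~\ref{thm:hg} gives
$\|H^\star\|_2\le eL+50M^2\bar\Delta$ and $\|H(x)\|_2\le e\|H^\star\|_2+50M^2F(x)$. Since
$F(u_t)\le\bar\Delta$, this settles the first case.

For the second, note that $\|v_t-x^\star\|\le\sqrt2r$ and $\|z_t-y_t\|\le2\delta$, and that $y_t$ and
$u_{t+1}$ are convex combinations of points already generated. By induction over the $O(TP)$ steps,
$\|y_t-x^\star\|=O(r+TP/M)$. As $\|\nabla f(x_\sigma)\|=\sigma d_\sigma\le\sigma\delta$, convexity
gives $M^2F(x_\sigma)=O(\sigma(Mr+TP))$. Now apply the bound on $\|H\|_2$ at $x_\sigma$, followed by
\eqref{eq:stable}.

Every visited level has $\|\nabla f(y)\|=\|\nabla\varphi_\sigma(y)\|\le\Gamma\sigma\delta$. The first
level, if it is not $\mu$, is below $2\|\nabla f(y)\|/\delta$. So a call has $O(\Lambda)$ levels. Each
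starts with $\|g\|\le3\Gamma\sigma d_\sigma$. An update \eqref{eq:update} at most doubles
$\ip g{B_\sigma^{-1}g}$, and the single possible refresh multiplies it by $e^{O(\Lambda)}$. By
Lemma~\ref{lem:inner}(iii) and (iv), a level with $R'$ repairs has $O(\Lambda+R')$ trial steps.
\end{proof}

\section{Counting repairs}\label{app:repair}
\paragraph{Proof of Theorem~\ref{thm:refresh}.}
Suppose $\alpha_t\le1/100$ and $\beta_t\le1/100$. Theorem~\ref{thm:hg} with $\zeta=1$ gives, for all
$\sigma\ge\sigma_t$,
\[
H(z_t)+\sigma I\ \approx_1\ H(u_t)+\sigma I\ \approx_1\ H(u_{\pi(t)})+\sigma I .
\]
The last matrix is the model with which step $t$ begins. By \eqref{eq:secant}, no test fails in that
step.

So every step with a failure has $\alpha_t+\beta_t>1/100$. The intervals $[\pi(t),t+1]$ of these steps
have disjoint interiors, and by \eqref{eq:sums} their $\beta_t$ sum to at most $Q$. Hence a phase has
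at most $200Q$ failures and $1+400Q$ Hessian queries, and $Q\le4h$. All models used lie between
$\sigma I$ and $\Gamma\sigma I$. Lemmas~\ref{lem:phase} and~\ref{lem:cost} then give $O(T\Lambda^2)$
gradient queries per phase. \qed

\paragraph{Distances between models.}
For $X,Y\succ0$ let $\ell(X,Y)\in\R^m$ list the logarithms of the eigenvalues of $Y^{-1}X$ in
decreasing order. Put $\dist_q(X,Y)=\|\ell(X,Y)\|_q$. This is unchanged by a common congruence and by
inverting both matrices. By the Courant--Fischer theorem, each entry of $\ell(X,Y)$ is nondecreasing
in $X$ and nonincreasing in $Y$.

\begin{lemma}[Tracking]\label{lem:track}
\textup{(i)} If a test fails and the secant matrix satisfies $W\approx_3C$, then the update
\eqref{eq:update} decreases $\dist_2(B_\sigma,C)^2$ by at least $1$.
\textup{(ii)} If $B\approx_\Xi C$ and $B\approx_\Xi C'$, then
$\dist_2(B,C')^2\le\dist_2(B,C)^2+2\Xi\dist_1(C,C')$.
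\end{lemma}
\begin{proof}
(i) Consider the update for test (b). By congruence take $C=I$. Let $X_\theta=B_\sigma+\theta ww^\top$
and $q_\theta=\ip w{X_\theta^{-1}w}=q_0/(1+\theta q_0)$. Put $\chi_\theta=\log(q_\theta/\|w\|^2)$, so
that $\chi_\theta'=-q_\theta$. The failure means $q_0>\kappa\ip w{W^{-1}w}\ge e^2\|w\|^2$, that is,
$\chi_0>2$. Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of $X_\theta$. Jensen's inequality for the
probability weights $\ip w{e_i}^2/(\lambda_iq_\theta)$ gives
\[
\frac d{d\theta}\tr\log^2X_\theta=2\sum_i\frac{\ip w{e_i}^2}{\lambda_i}\log\lambda_i
\le2q_\theta\log\frac{\|w\|^2}{q_\theta}=\frac d{d\theta}\chi_\theta^2 .
\]
The update is $\theta=1/q_0$, so the decrease is at least $\chi_0^2-(\chi_0-\log2)^2>1$. For test (a),
apply the same argument to $B_\sigma^{-1}$, $C^{-1}$ and $s$.

(ii) Diagonalize $C$ and $C'$ by a common congruence, and let $C''$ be their entrywise maximum. The
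vector $\ell(B,C)-\ell(B,C'')$ is nonnegative, and its entries sum to $\log(\det C''/\det C)$. The
same holds with $C'$ in place of $C$. The two sums add up to $\dist_1(C,C')$, so
$\|\ell(B,C)-\ell(B,C')\|_1\le\dist_1(C,C')$. Both vectors have entries in $[-\Xi,\Xi]$, and the claim
follows.
\end{proof}

\begin{lemma}[Moving an accurate model]\label{lem:move}
Let $f$ have budget $k$, let $\zeta\in(0,1]$, and let $C\approx_\eta H(x)+\sigma I$. For every $x'$
there is $C'\approx_{\eta+\zeta}H(x')+\sigma I$ with
$\dist_1(C,C')\le200kM^2J(x,x')/(\zeta\sigma)$.
\end{lemma}
\begin{proof}
Put $X=H(x)+\sigma I$, $X'=H(x')+\sigma I$ and $\ell=\ell(X',X)$. By \eqref{eq:budget},
$X'\preceq e^\zeta(X+E)$, so
\[
\sum_i(\ell_i-\zeta)_+\le\log\det(I+X^{-1}E)\le\tr E/\sigma .
\]
Exchanging $x$ and $x'$ bounds $\sum_i(-\ell_i-\zeta)_+$ in the same way. The entries of
$\ell'=\ell(X',C)$ differ from those of $\ell$ by at most $\eta$. Choose a basis in which $C=I$ and
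$X'$ is diagonal with entries $e^{\ell_i'}$. Let $C'$ be diagonal with
$\log C'_{ii}=\operatorname{sign}(\ell_i')(|\ell_i'|-\eta-\zeta)_+$. Then $C'\approx_{\eta+\zeta}X'$
and $\dist_1(C,C')\le\sum_i(|\ell_i|-\zeta)_+$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:secant}.}
Fix a phase. Its step indices have at most $D=O(\Lambda)$ binary digits. The map $\pi$ makes them a
tree with root $0$ and depth at most $D$. Among the indices with the same lowest nonzero digit, the
intervals $[\pi(t),t]$ have disjoint interiors. So \eqref{eq:sums} gives $\sum_t\beta_t\le(D+1)Q$.

Fix $\sigma\in\Sigma$ and put $\zeta=1/(D+1)$. We construct comparison matrices, which are used only in
the analysis. Let $C_0\approx_1H(u_0)+\sigma I$ be the initial model. Obtain $C_t$ from $C_{\pi(t)}$
by Lemma~\ref{lem:move}, moving from $u_{\pi(t)}$ to $u_t$. If step $t$ visits level $\sigma$, obtain
$\widehat C_t$ from $C_t$ by moving from $u_t$ to $z_t$. Then $C_t\approx_2H(u_t)+\sigma I$ and
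$\widehat C_t\approx_2H(z_t)+\sigma I$. By \eqref{eq:secant}, every secant matrix of step $t$ at level
$\sigma$ satisfies $W\approx_3\widehat C_t$.

Attach each $\widehat C_t$ to the tree as a leaf below $C_t$. Walk along the tree from $C_0$ through
these leaves in order of increasing $t$. The indices in any subtree are consecutive, so the walk
crosses each edge at most twice. Its total $\dist_1$-length $V_\sigma$ therefore satisfies
\[
V_\sigma\le400k(D+1)\Bigl(\frac\mu\sigma\sum_t\beta_t+\sum_{t:\,\sigma_t\le\sigma}\frac{\sigma_t}\sigma\alpha_t\Bigr).
\]
Summing the geometric series over $\Sigma$ and using $kQ\le4T$, we get
$\sum_\sigma V_\sigma=O(kQD^2)=O(T\Lambda^2)$.

Let $R_\sigma$ be the number of repairs of $B_\sigma$ in the phase. An update for (b) adds to
$B_\sigma$ at most $ww^\top/\ip w{W^{-1}w}\preceq W\preceq\Gamma\sigma I$. Likewise, an update for (a)
adds to $B_\sigma^{-1}$ at most $W^{-1}\preceq I/\sigma$. Thus
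\[
\sigma(e+R_\sigma)^{-1}I\preceq B_\sigma\preceq(e+R_\sigma)\Gamma\sigma I
\]
throughout the phase. All comparison matrices lie between $e^{-2}\sigma I$ and $e^2\Gamma\sigma I$.
So Lemma~\ref{lem:track}(ii) applies along every edge with $\Xi=\log(e^2(e+R_\sigma)\Gamma)$.

Follow $\dist_2(B_\sigma,C)^2$ while $C$ performs the walk, resting at $\widehat C_t$ during step $t$.
This quantity starts at zero and stays nonnegative. It rises by at most $2\Xi V_\sigma$ in total, and
each repair lowers it by at least $1$. Hence
$R_\sigma\le2V_\sigma\log(e^2(e+R_\sigma)\Gamma)$. This inequality gives first
$\log(e+R_\sigma)=O(\Lambda)$, and then $R_\sigma=O(\Lambda V_\sigma)$.

The phase therefore has $O(T\Lambda^3)$ repairs, and $B_\sigma\approx_{O(\Lambda)}\sigma I$ at all
times. By Lemma~\ref{lem:cost} it makes $O(T\Lambda^3)$ gradient queries. Its only Hessian query is
the one in line~1. \qed

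\paragraph{Proof of Corollary~\ref{cor:elp}.}
Apply Theorem~\ref{thm:secant} to $\phi_\lse$ with $k=1$, $M=2\rho/\gamma$ and $\eps=\gamma\eta^2/2$.
Here $L\le\rho^2/\gamma$, and $\bar\Delta=2\rho r$ is valid because the gradient has norm at most
$2\rho$. If $\bar\Delta\le\eps$, no iteration is needed. The gap of $\phi_\lse$ equals
$\gamma\operatorname{KL}(p^\star\|p(\lambda))$, where $p(\lambda)$ is the softmax vector and $p^\star$
solves \eqref{eq:primal} \citep[Proposition~2.1]{source}. Pinsker's inequality then gives the stated
accuracy.

Only $B_\sigma^{-1}$ is stored, since $B_\sigma s$ is a multiple of $g$. By the Sherman--Morrison
formula, a trial step and its repair cost $O(\nnz(A)+m^2)$. For $\sigma\ge\tr H(u_0)$ we use
$\sigma I$ as the initial model. The other $O(\Lambda+\log m)$ levels of a phase need one inversion
each. \qed

\section{Proof of the lower bounds}\label{app:lower}
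Rescale the variable so that $M=100$; then $r$ is large. Let $\nu=\lceil3\log r\rceil\ge4$.

\subsection{A radial profile}
Put $a(s)=((s-1)_+/\nu)^\nu$. Define $\psi\in C^3[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and
\[
\psi''(s)=\frac{a(s)}{1+e^{-\nu}s^3a(s)} .
\]

\begin{lemma}\label{lem:profile}
We have $\psi(4\nu)\ge r^2$. In any dimension, $g(z)=\psi(\|z\|)$ is convex, vanishes for
$\|z\|\le1$, has its first three derivatives bounded by $O(e^\nu)$, and satisfies
\begin{equation}\label{eq:profile}
|\nabla^3g(z)[u,u,v]|\le6\|v\|\bigl(\nabla^2g(z)[u,u]+\|u\|^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $s>1$. The value $\psi''(s)$ lies between $\min\{a,e^\nu s^{-3}\}$ and half of it. On
$[3\nu,4\nu]$ we have $a\ge e^\nu$, so $\psi''\ge e^\nu/(128\nu^3)$ there. Hence
$\psi(4\nu)\ge e^\nu/(256\nu)\ge r^2$.

Integration gives $\psi'\le\min\{sa,e^\nu\}$, and so $\psi'/s^3\le2\psi''$. Also
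$|\psi'''|\le(\nu/(s-1)+3/s)\psi''$. For $s\le\nu+1$ this is at most $4$, and $\psi''\le1$. For
$s\ge\nu+1$ it is at most $2\psi''$. Hence $|\psi'''|\le4(1+\psi'')$ and, by integration,
$\psi''\le1+2\psi'$.

Put $s=\|z\|$, $\alpha=\psi''(s)$, $\beta=\psi'(s)/s$ and $\chi=(\alpha-\beta)/s$. Split vectors into
the component along $z$, written $u_0$, and the orthogonal part $u_\perp$. Then
\[
\nabla^2g[u,u]=\alpha u_0^2+\beta\|u_\perp\|^2,\qquad
\nabla^3g[u,u,v]=\psi'''u_0^2v_0+\chi\bigl(\|u_\perp\|^2v_0+2u_0\ip{u_\perp}{v_\perp}\bigr).
\]
The estimates above give $\alpha/s\le1+2\beta$ and $\beta/s^2\le2\alpha$. Thus $|\chi|\le2(1+\beta)$
and $\chi^2\le2\alpha(1+\beta)$. The mixed term is therefore at most
$\sqrt2\,(\alpha u_0^2+(1+\beta)\|u_\perp\|^2)\|v\|$, and \eqref{eq:profile} follows. The derivative
bounds follow from $\psi',\alpha,\beta\le e^\nu$.
\end{proof}

\subsection{The chain of blocks}
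Take $h$ blocks, each with $l$ layers of dimension $d$. Let $V=(V_1,\dots,V_h)$ have $hld$ orthonormal
columns, and write $V_b^\top x=(z_{b,1},\dots,z_{b,l})$ with $z_{b,i}\in\R^d$. For $i<l$ let $U_{b,i}$
be orthogonal $d\times d$ matrices. Define unit vectors by $w_{b,1}=e_1$ and
$w_{b,i+1}=U_{b,i}w_{b,i}$. Put $s_0=1+4\nu h\sqrt l$ and, for $b\ge1$,
\[
s_b=\ip{w_{b,l}}{z_{b,l}},\qquad
R_b=\bigl(z_{b,1}-s_{b-1}e_1,\ z_{b,2}-U_{b,1}z_{b,1},\ \dots,\ z_{b,l}-U_{b,l-1}z_{b,l-1}\bigr).
\]
The linear part of $x\mapsto(R_1,\dots,R_h)$ has norm at most $2$. Fix a smooth function
$\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
f_0=\sum_bg(R_b),\qquad f_{\rm det}=f_0+\tfrac12\|x\|^2,\qquad
f_{\rm rnd}=\theta(\|x\|/K)\,f_0+\tfrac12\|x\|^2 .
\]

\paragraph{Membership in the classes.}
By \eqref{eq:profile}, $g+\frac18\|\cdot\|^2$ is $48$-QSC. The remainder
$\frac12\|x\|^2-\frac18\sum_b\|R_b\|^2$ is a convex quadratic. So $f_{\rm det}$ is rank-$ld$ separable
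with parameter $96\le M$.

Again by \eqref{eq:profile},
$|\nabla^3f_0[u,u,v]|\le12\|v\|(\nabla^2f_0[u,u]+4\|u\|^2)$. The function $f_0$ grows at most
linearly, and its first three derivatives are bounded, with constants independent of $d,m,V,U$. The
$j$th derivative of the cutoff is $O(K^{-j})$ and is supported in $\|x\|\le2K$. So all terms of
$\nabla^2f_{\rm rnd}$ and $\nabla^3f_{\rm rnd}$ in which the cutoff is differentiated are $O(1/K)$.
Fix $K\ge2r$, independently of $d$ and $m$, so that each of these two errors has norm at most
$\frac12$. Then
\[
\nabla^2f_{\rm rnd}\succeq\theta\nabla^2f_0+\tfrac12I,\qquad
|\nabla^3f_{\rm rnd}[u,u,v]|\le\|v\|\bigl(12\theta\nabla^2f_0[u,u]+49\|u\|^2\bigr).
\]
Hence $f_{\rm rnd}$ is convex and $100$-QSC.

\paragraph{The gap.}
Both parameter choices below have $h^{3/2}l\le9\mathcal R$. For a small enough constant $c$ this gives
$s_0\sqrt{hl}\le5\nu h^{3/2}l\le r$. The point in the range of $V$ with $z_{b,i}=s_0w_{b,i}$ has all
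$R_b=0$ and norm at most $r$. Both functions are at least $\frac12\|x\|^2$, so both have minimum at
most $r^2/2$ and $\|x^\star\|\le r$.

Pairing the $i$th component of $R_b$ with $w_{b,i}$ and summing gives
$|s_b-s_{b-1}|\le\sqrt l\,\|R_b\|$. If $|s_h|\le1$, then some $\|R_b\|\ge4\nu$, and $f_0\ge r^2$.
Moreover $f_{\rm rnd}\ge2r^2$ when $\|x\|\ge K$. For both functions, therefore,
\begin{equation}\label{eq:fail}
|s_h(x)|\le1\ \text{ or }\ \|x\|\ge K\qquad\Longrightarrow\qquad F(x)\ge r^2/2 .
\end{equation}
Take $\eps=r^2/4$ and $\bar\Delta=\psi(s_0)\le e^\nu r$. Since $L\le1+4e^\nu$, we have
$(\bar\Delta+Lr^2)/\eps=O(r^3)$.

\subsection{Deterministic methods: proof of Theorem~\ref{thm:lower}(i)}
Use $f_{\rm det}$ with $d=1$, all $U_{b,i}=1$, and
\[
l=\min\Bigl\{k,\Bigl\lceil\frac{N+1}{N_2+1}\Bigr\rceil\Bigr\},\qquad
h=N_2+\Bigl\lceil\frac{N+1}l\Bigr\rceil .
\]
Then $h\le3(N+1)/l$, and the hypothesis gives $h^{3/2}l\le6(N+1)^{3/2}l^{-1/2}\le6\mathcal R$. Number
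the columns of $V$ as $v_1,\dots,v_{hl}$. The components of the $R_b$ are then the links
$\ip{v_1}x-s_0$ and $\ip{v_i-v_{i-1}}x$ for $i\ge2$.

We choose the columns during the run. Each is taken orthogonal to the earlier columns and to all
vectors queried so far, including the current ones. Dimension $m=hl+2N+1$ suffices for this. Suppose
$v_1,\dots,v_j$ are fixed when a query arrives. All links beyond the $(j+1)$st then vanish at $x$, and
so do their derivatives along $\xi$.

The vectors $\nabla g(R)$ and $\nabla^2g(R)R'$ lie in the span of $R$ and $R'$. So the answer to a
gradient query depends only on $v_1,\dots,v_{j+1}$. The blocks after the one containing link $j+1$
contribute zero near $x$. So the answer to a Hessian query depends only on $v_1,\dots,v_{j+l}$. We fix
one or $l$ new columns accordingly, and answer.

In total at most $N+N_2l<hl$ columns are fixed. Choose the remaining ones orthogonal to the output as
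well. The output then has $s_h=0$, and \eqref{eq:fail} applies. \qed

\subsection{Randomized methods: proof of Theorem~\ref{thm:lower}(ii)}
Use $f_{\rm rnd}$ with $h=2N_2+1$ and $l=1+\lceil(N+1)/(N_2+1)\rceil$. Then
$h^{3/2}l\le9(N+1)\sqrt{N_2+1}\le9\mathcal R$. Draw $V$ and all $U_{b,i}$ independently and uniformly.
By averaging, it suffices to show that for fixed coins the method fails with probability at least
$9/10$. Treat its output as one more query.

\paragraph{A simulated run.}
Let $f^{(b)}$ be $f_{\rm rnd}$ with the blocks after $b$ deleted. Run the method in stages
$b=1,2,\dots$, answering the queries of stage $b$ with $f^{(b)}$. A stage ends after its first Hessian
query or after $l-1$ queries. Before the output, at most $N_2$ stages end in each of these two ways.
So the stage never exceeds $h$.

Call a query $x$ of stage $b$ \emph{harmless} if $\|x\|>2K$, or if
\[
|s_b(x)|\le\tfrac14\qquad\text{and}\qquad\|V_{b'}^\top x\|\le\tfrac14\quad\text{for all }b'>b .
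\]
In the second case $\|R_{b'}\|\le\frac34$ for all $b'>b$. In either case $f_{\rm rnd}=f^{(b)}$ near
$x$. If all simulated queries are harmless, the true run coincides with the simulated one, and its
output fails by \eqref{eq:fail}. There are at most $hl$ positions in the stages. It is therefore
enough to show that, at each position, a query with $\|x\|\le2K$ violates the two conditions with
probability tending to zero as first $d$ and then $m$ is taken large.

\paragraph{Later blocks stay hidden.}
The queries of stage $b$ are determined by the matrices $U$ and by $V_1,\dots,V_b$. Given these,
$V_{b'}$ is uniform in the orthogonal complement of $V_1,\dots,V_b$. Hence
$\E\|V_{b'}^\top x\|^2\le4K^2ld/(m-hld)$ for such a query. This tends to zero as $m\to\infty$, and
Markov's inequality applies.

\paragraph{The end of the current block stays hidden.}
Condition on $V$ and on the matrices of the earlier blocks, and drop the index $b$. Let $z_i$ and
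$z_i'$ be the layers of $x$ and $\xi$. A gradient query of this stage can be answered from the vectors
\[
U_iz_i,\quad U_iz_i',\quad U_i^\top z_{i+1},\quad U_i^\top z_{i+1}'\qquad(1\le i<l).
\]
Call the disclosure of these vectors a round. If the stage ends early, pad it with empty rounds. After
$j$ rounds, $U_i$ is known on a subspace $Y_i^j$ of dimension at most $4j$.

Let $\mathcal F_j$ be generated by the first $j$ rounds and by $U_1,\dots,U_j$. Each disclosure
concerns one matrix and a vector already determined. By induction and the invariance of Haar measure,
the $U_i$ with $i>j$ are independent given $\mathcal F_j$, and each is uniform among the orthogonal
maps with the known values on $Y_i^j$. The vector $w_{j+1}$ and the $(j+1)$st query of the stage are
$\mathcal F_j$-measurable.

Write $\Pi_Y$ for the orthogonal projection onto $Y$. For $0\le j\le l-2$ put
$\eta_j=\E\|\Pi_{Y_{j+1}^j}w_{j+1}\|$, so that $\eta_0=0$. Given $\mathcal F_j$, the vector
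$w_{j+2}=U_{j+1}w_{j+1}$ is a sum of two parts. The first is fixed and has norm
$\|\Pi_{Y_{j+1}^j}w_{j+1}\|$. The second is uniform on a sphere of radius at most $1$ in a subspace of
dimension at least $d-4l$, and is independent of $(U_i)_{i\ge j+2}$. So for every subspace $Y$ of
dimension at most $4l$ that is determined by $\mathcal F_j$ and $(U_i)_{i\ge j+2}$,
\[
\E\|\Pi_Yw_{j+2}\|\le\eta_j+\vartheta,\qquad\vartheta:=\sqrt{4l/(d-4l)} .
\]

For $j\le l-3$, the choice $Y=Y_{j+2}^{j+1}$ gives $\eta_{j+1}\le\eta_j+\vartheta$. Thus
$\eta_j\le j\vartheta$. Now let $x$ be the $(j+1)$st query, with $j\le l-2$. Then
$s_b(x)=\ip{w_{j+2}}{U_{j+2}^\top\cdots U_{l-1}^\top z_l}$, where an empty product is the identity.
Taking $Y$ to be the span of the second argument gives
\[
\E\bigl[\,|s_b(x)|\,\mathbf1_{\{\|x\|\le2K\}}\bigr]\le2Kl\vartheta .
\]
This bound does not depend on $m$ and tends to zero as $d\to\infty$. Markov's inequality and a union
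bound complete the proof. \qed

\end{document}
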